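\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\Large\bfseries Stable Coalition Structures in Superadditive Games:\\
A Square-Root Law and the Trade-off with Subsidies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under full pooling a cooperative integer programming game is superadditive, yet
Core stability can force its players to split. We determine the worst case of
this splitting up to constant factors. Every superadditive game with $n$ players
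has a coalition of at least $\sqrt n$ players whose own Core is nonempty, and a
partition into fewer than $2\sqrt n$ coalitions with nonempty Cores. Our main
result is a matching construction: a cooperative $0$--$1$ knapsack game, of
polynomial size in binary encoding, in which \emph{every} coalition of more than
$\lceil\sqrt{2n}\,\rceil$ players has an empty Core and every stable coalition
structure has at least $\sqrt{n/2}$ coalitions. We then let subsidies substitute
for splitting. In a superadditive game whose largest per-capita gain from
cooperation is $\rho$, a total subsidy of $\rho n/r$ stabilizes some partition
into at most $r$ coalitions. A second knapsack construction shows that this
order is necessary for every $r\le\sqrt n/72$. If instead each coalition may
receive a fraction $\varepsilon\in(0,1]$ of its own gain from cooperation, the
worst-case number of coalitions is $\min\{1/\varepsilon,\sqrt n\}$ up to a
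factor $O(\log n)$.
\end{abstract}

\section{Introduction}\label{s:intro}

Players who combine their budgets can fund projects that none of them could fund
alone. In the \emph{cooperative integer programming games} (CIPGs) of
\citet{lee2026}, a coalition is worth the optimum of an integer program over the
resources of its members, and under full pooling no merger lowers the total
value. The players may still be unable to stay together, because every division
of that value can leave some group better off on its own. This paper asks how
finely they can be forced to split.

Let $N$ be a set of $n\ge2$ players and let $V:2^N\to\mathbb R$ satisfy
$V(\emptyset)=0$. The game is \emph{superadditive} if
$V(c\cup d)\ge V(c)+V(d)$ whenever $c\cap d=\emptyset$. Writing
$v(s)=\sum_{i\in s}v_i$, we call a nonempty coalition $c$ \emph{stable} if its
Core
\begin{equation}
\bigl\{\,v\in\mathbb R^{c}\;:\;v(c)=V(c),\quad v(s)\ge V(s)\ \ \forall\,
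s\subseteq c\,\bigr\}
\label{eq:core}
\end{equation}
is nonempty. A \emph{stable coalition structure} (SCS) is a partition of $N$
into stable coalitions, each with a payoff vector from its Core. Only subsets of
a formed coalition may object. An SCS of maximum total value is an OSCS.

An SCS always exists, and the proof in \citet[Proposition~4]{lee2026} exhibits
the partition into singletons. Their full-pooling experiments return far coarser
structures, with six coalitions at $n=30$. It is not apparent which of these is
closer to the worst case. Stability passes neither to subsets nor to supersets,
so a game that forces many coalitions has to make exponentially many Cores empty
at once, and must remain superadditive while doing so.

Splitting is one of two remedies for an empty Core. The other is to relax
efficiency and cover the shortfall with a subsidy. Lee et al.\ (2026,
Remark~EC.1) suggest that the two could be combined, but do not say how much of
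one replaces a given amount of the other.

We address three questions about superadditive games: how large a stable
coalition is guaranteed to exist; how many coalitions an SCS may need; and how
fast that number falls when a subsidy is available.

\subsection{Literature Review}\label{s:literature}

When the coalition programs are linear, dual prices stabilize the grand
coalition and no splitting is needed \citep{owen1975}. With integer variables,
nonemptiness of the Core becomes a question about an integrality gap
\citep{deng1999}. Stability within the blocks of a partition belongs to the
tradition of \citet{aumann1974}. It is the strong fission resistance of
\citet{yang2023}, and \citet{lee2026} optimize over it.

The closest work on subsidies is that of \citet{bachrach2009}. Their
Theorem~3.5 shows that a subsidy of $(\sqrt n-1)V(N)$ stabilizes the grand
coalition of any nonnegative superadditive game. The bound is asymptotically
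attained when the players are the points of a projective plane and a coalition
is worth $1$ if it contains a line and $0$ otherwise. That example gives almost
nothing for our question, since one line and its complement already form an SCS.
\citet{caprara2010} study approximately budget-balanced cost shares for games
defined by integer programs. Small per-capita subsidies are known to stabilize
large replicas of a fixed economy \citep{shapley1966,wooders1983}, whereas we
assume nothing about the number of player types.

The closest work on large stable coalitions concerns matching games on graphs.
There a largest stable coalition can be found in polynomial time, both without
edge weights \citep{ito2017,ahmadian2018} and with them \citep{koh2020}. It is
obtained by deleting one vertex from each of several disjoint odd cycles, so it
keeps at least two thirds of the players. Our construction shows that nothing
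comparable holds for weighted hypergraphs, where the fraction can be of order
$1/\sqrt n$.

We borrow several ideas. The proof of Theorem~\ref{thm:guarantee} adapts the
duality argument of \citet{bachrach2009}, sharpened by a count of the support of
a basic solution as in \citet{furedi1981}. The triangular arrangement of players
in Section~\ref{ss:triangle} comes from an intersecting family of
\citet{erdos1975}, also known as a quorum system \citep{peleg1997}. Repeatedly
extracting a coalition of largest average value goes back at least to
\citet{farrell1988}, and merging many integer equations into one knapsack row is
classical \citep{bradley1971}. We know of no published worst-case analysis of
our three questions for superadditive games.

\subsection{Contributions and Outline}

Our guarantees hold for every superadditive game, and so for the full-pooling
games of \citet[Proposition~1]{lee2026}. The constructions that limit these
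guarantees lie in their benchmark class, the cooperative $0$--$1$ knapsack game
with one budget per player, with numbers encoded in binary.

\begin{itemize}
\item \textbf{A square-root guarantee.} Some stable coalition has at least
$\sqrt n$ players, and some SCS has at most $2\sqrt n-1$ coalitions
(Theorem~\ref{thm:guarantee}).

\item \textbf{A matching construction.} For every $k\ge2$ there is a knapsack
game on $k(k+1)/2$ players in which a coalition is stable if and only if it has
at most $k$ members (Theorem~\ref{thm:triangle}). Asymptotically, the two
guarantees can therefore be improved by factors of at most $\sqrt2$ and
$2\sqrt2$.

\item \textbf{Subsidy against splitting.} Let $\rho$ be the largest per-capita
gain from cooperation. With at most $r$ coalitions allowed, the worst-case total
subsidy is $\Theta(\rho n/r)$ for all $r\le\sqrt n/72$
(Theorem~\ref{thm:subsidy}). It is thus still of order $\rho\sqrt n$ at the end
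of this range, although it is zero for $r\ge2\sqrt n$.

\item \textbf{Proportional subsidies.} If each coalition may receive a fraction
$\varepsilon\in(0,1]$ of its own gain from cooperation, then
$O(\min\{\varepsilon^{-1}\log n,\sqrt n\})$ coalitions suffice and
$\Omega(\min\{\varepsilon^{-1},\sqrt n\})$ can be necessary
(Theorem~\ref{thm:proportional}). Used alone, each remedy can cost order
$\sqrt n$, in the number of coalitions or in the subsidy rate. Used together,
any fixed positive rate and $O(\log n)$ coalitions are enough.
\end{itemize}

Section~\ref{s:games} defines subsidies and the class of games from which both
constructions are drawn. Section~\ref{s:exact} treats exact stability,
Section~\ref{s:subsidy} adds subsidies, and Section~\ref{s:conclusion} states
what remains open. The knapsack encoding and two further examples are in the
e-companion (Section~\ref{app:proofs}).

\section{Subsidies and Knapsack Games}\label{s:games}

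\subsection{The subsidy of a coalition}

For a nonempty coalition $c$, put
\begin{equation}
\bar V(c)=\min\bigl\{\,v(c)\;:\;v\in\mathbb R^c,\ \ v(s)\ge V(s)\ \ \forall\,
s\subseteq c\,\bigr\},\qquad \sigma(c)=\bar V(c)-V(c).
\label{eq:subsidy}
\end{equation}
The \emph{subsidy} $\sigma(c)$ is the cost of stability
\citep{bachrach2009} of the game restricted to $c$. It is nonnegative, and it is
zero exactly when $c$ is stable. The subsidy of a partition is the sum of the
subsidies of its coalitions.

We compare subsidies with the gain from cooperation, which \citet{lee2026} call
the \emph{synergy}:
\begin{equation}
\Delta(s)=V(s)-\sum_{i\in s}V(\{i\}),\qquad
\rho=\max_{\emptyset\ne s\subseteq N}\frac{\Delta(s)}{|s|}.
\label{eq:synergy}
\end{equation}
Adding a function of the form $s\mapsto\sum_{i\in s}\gamma_i$ to $V$ changes
none of $\sigma$, $\Delta$ and $\rho$, and it preserves superadditivity. In
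proofs we may therefore take the game to be \emph{normalized}, meaning that
$V=\Delta$. A normalized superadditive game is nonnegative and monotone.

\subsection{Team games and their knapsack representation}

In a \emph{knapsack game}, player $i$ has a budget $b^i$ and owns a set $R_i$ of
items. Item $e$ has weight $a_e>0$ and profit $p_e\ge0$, and
\begin{equation}
V(c)=\max\Bigl\{\,\sum_{e\in J}p_e\;:\;J\subseteq\bigcup_{i\in c}R_i,\quad
\sum_{e\in J}a_e\le\sum_{i\in c}b^i\,\Bigr\}.
\label{eq:knapsack}
\end{equation}
We take the sets $R_i$ to be disjoint, so the game is superadditive. This is the
Cooperative Knapsack Game of \citet{lee2026} with no common items. Their pooling
parameter $\alpha$ restricts only common items, and our instances are therefore
valid for every $\alpha\in(0,1]$.

The constructions are easier to state in a different language.

\begin{definition}[Team game]\label{def:team}
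Split $N$ into $m\le n$ disjoint, possibly empty \emph{rows} $D_1,\dots,D_m$.
Fix functions $g_j:\{0,\dots,n\}\to\mathbb Z$ with $g_j(0)=0$ and a function
$h:\{1,\dots,n\}\to\mathbb Z\cup\{-\infty\}$. A \emph{team} is a nonempty set
$T\subseteq N$ for which $h(|T|)$ is finite, and its \emph{worth} is
\[
w(T)=h(|T|)+\sum_{j=1}^m g_j(|T\cap D_j|).
\]
A \emph{packing} of $c$ is a possibly empty family of disjoint teams contained
in $c$. The team game assigns to $c$ the largest total worth $V(c)$ of a packing
of $c$.
\end{definition}

Team games are nonnegative and superadditive. Their stability properties carry
over to knapsack games unchanged.

\begin{proposition}[Knapsack representation]\label{prop:knapsack}
Given a team game $V$, one can construct a knapsack game $V'$ on the same
players, with $O(n^4)$ items, and integers $\gamma_i$ such that
\[
V'(c)=V(c)+\sum_{i\in c}\gamma_i\qquad\text{for all }c\subseteq N.
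\]
The construction takes time polynomial in $n$ and in the binary encoding length
of $h,g_1,\dots,g_m$. In particular, $V$ and $V'$ have the same stable
coalitions, subsidies and synergies.
\end{proposition}

The proof, in Section~\ref{app:proofs}, represents teams by paths in a network
and stores the flow conservation equations in the digits of the item weights.

\section{Exact Stability}\label{s:exact}

\subsection{A square-root guarantee}

Large stable coalitions can be read off an optimal solution of
\eqref{eq:subsidy} for the grand coalition.

\begin{theorem}[Large stable coalitions exist]\label{thm:guarantee}
Every superadditive game with $n$ players has a stable coalition whose size $k$
satisfies $k^2-k+1\ge n$, and hence $k\ge\sqrt n$. It also has an SCS with at
most $2\sqrt n-1$ coalitions.
\end{theorem}

\begin{proof}
Let $v$ attain $\bar V(N)$, and call a nonempty set $s$ \emph{tight} if
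$v(s)=V(s)$. A tight set is stable, because the restriction of $v$ lies in its
Core. If $s$ and $s'$ are disjoint and tight, then
\[
v(s\cup s')=V(s)+V(s')\le V(s\cup s')\le v(s\cup s'),
\]
so their union is tight.

The dual of \eqref{eq:subsidy} has a variable $\lambda_s\ge0$ for each nonempty
$s$ and the $n$ equations $\sum_{s\ni i}\lambda_s=1$. Take a basic optimal
solution. Its support has at most $n$ sets, all tight by complementary
slackness. Since $\sum_s\lambda_s|s|=n$, some $s_0$ has
$\mu:=\lambda_{s_0}|s_0|\ge1$.

Let $k$ be the largest size of a tight set, and let $c\supseteq s_0$ be an
inclusion-maximal tight set. Every tight set meets $c$, since otherwise it could
be added to $c$. Summing the dual equations over $i\in c$ gives
\[
k\ge|c|=\sum_s\lambda_s|s\cap c|\ge\mu+\sum_{s\ne s_0}\lambda_s.
\]
Therefore
\[
n=\mu+\sum_{s\ne s_0}\lambda_s|s|\le\mu+k(k-\mu)=k^2-(k-1)\mu\le k^2-k+1.
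\]

The second claim follows by induction, the case of one player being trivial.
Remove a stable coalition with at least $\sqrt n$ members. If no player remains,
we are done. Otherwise the remaining $n'\le n-\sqrt n\le(\sqrt n-\tfrac12)^2$
players form a superadditive game, and we obtain an SCS with at most
$1+(2\sqrt{n'}-1)\le2\sqrt n-1$ coalitions.
\end{proof}

\paragraph{Scope of the guarantee.}
Superadditivity cannot be dropped: if every nonempty coalition is worth $1$,
only singletons are stable. The SCS in the theorem also need not be optimal.
Example~\ref{ex:oscs} gives a superadditive game in which every OSCS has $n/3$
coalitions.

\subsection{A game with no large stable coalition}\label{ss:triangle}

Let $k\ge2$ be the least integer with $k(k+1)/2\ge n$. Arrange the players in
rows $D_1,\dots,D_k$ with $|D_j|\le k-j+1$. Put
\[
g(0)=0,\qquad g(x)=k+\binom x2\ \ (x\ge1),\qquad M=4k^2,\qquad W=kM^k.
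\]
In the \emph{triangular game} the teams are the sets of exactly $k$ players, and
\begin{equation}
w(T)=W+\sum_{j=1}^kM^{k-j}\,g(|T\cap D_j|).
\label{eq:triangle}
\end{equation}
For $0\le x\le k$ we have $0\le g(x)\le kx$. The sum in \eqref{eq:triangle} is
thus at most $M^{k-1}k^2$, and every team satisfies
\begin{equation}
W\le w(T)\le\Bigl(1+\frac1{4k}\Bigr)W.
\label{eq:range}
\end{equation}

The function $g$ pays heavily for the first player from a row and has increasing
returns after that. Two teams that share $u\ge3$ players of a row do best to
split them as $1$ and $u-1$. A lottery between $1$ and $u$ with the same mean
does strictly better, and such a lottery certifies an empty Core. The decreasing
row lengths leave room for it within a team of size $k$.

\begin{proposition}[Stable coalitions of the triangular game]\label{prop:triangle}
A nonempty coalition of the triangular game is stable if and only if it has at
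most $k$ members.
\end{proposition}

\begin{proof}
If $|c|\le k$, all proper subsets of $c$ are worth zero, and the equal split of
$V(c)$ lies in the Core. Suppose for a contradiction that $|c|>k$ and that $v$
lies in the Core of $c$.

\smallskip\noindent\emph{Two teams that are paid exactly their worth.}
Fix an optimal packing of $c$, which is nonempty. We have $v\ge0$,
$v(T)\ge w(T)$ for every team $T\subseteq c$, and $v(c)=V(c)$. Hence each team
$A$ of the packing has $v(A)=w(A)$, and uncovered players receive zero.

If some player is uncovered, let it replace the best-paid member of a team $A$
of the packing. By \eqref{eq:range}, the resulting team $A'$ satisfies
\[
v(A')\le\Bigl(1-\frac1k\Bigr)w(A)\le
\Bigl(1-\frac1k\Bigr)\Bigl(1+\frac1{4k}\Bigr)W<W\le w(A'),
\]
which is impossible. So the packing covers $c$ and contains two distinct teams
$A$ and $B$. Their union $U$ has $2k$ players, and $v(U)=w(A)+w(B)$.

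\smallskip\noindent\emph{A random team.}
Write $u_j=|U\cap D_j|$. Since $\sum_j\min\{2,|D_j|\}\le2k-1$, some $u_j$ is at
least $3$. Let $q$ be the first such index and put $u=u_q$, so that
$3\le u\le k-q+1$. Let $P=U\cap(D_1\cup\dots\cup D_q)$ and $F=U\setminus P$. Then
$|P|\le2(q-1)+u\le k+q-1<2k$, so $F$ is nonempty.

Choose a random set $T_0\subseteq P$ as follows.
\begin{itemize}
\item For $j<q$ with $u_j=2$, take one of the two players uniformly at random.
\item For $j<q$ with $u_j=1$, take that player with probability $1/2$.
\item In row $q$, take all $u$ players with probability $p=(u-2)/(2u-2)$, and
otherwise take one of them uniformly at random.
\end{itemize}
The expected number taken from row $q$ is $1+p(u-1)=u/2$, so every player of $P$
is taken with probability $1/2$. Both $T_0$ and $P\setminus T_0$ have at most
$(q-1)+u\le k$ members. Since $|F|=2k-|P|$, this gives $0\le k-|T_0|\le|F|$.

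Complete $T_0$ to a team $T$ by adding a uniformly random subset of $F$ of size
$k-|T_0|$. The expected size of this subset is $k-|P|/2=|F|/2$. Thus every player
of $U$ belongs to $T$ with probability $1/2$, and
\begin{equation}
2\,\E\,w(T)\le2\,\E\,v(T)=v(U)=w(A)+w(B).
\label{eq:half}
\end{equation}

\smallskip\noindent\emph{The random team is worth more.}
Let $x_j=|A\cap D_j|$ and $y_j=|B\cap D_j|$, so that $x_j+y_j=u_j$, and put
\[
\delta_j=2\,\E\,g(|T\cap D_j|)-g(x_j)-g(y_j).
\]
In every row $g(x_j)+g(y_j)\le ku_j$, and so $\delta_j\ge-ku_j$. For $j<q$, the
team $T$ has at most one player in row $j$. Hence $2\,\E\,g(|T\cap D_j|)=ku_j$
and $\delta_j\ge0$.

In row $q$ we have
\[
2\,\E\,g(|T\cap D_q|)=2k+2p\binom u2=2k+\frac{u(u-2)}2,
\qquad
g(x_q)+g(y_q)\le2k+\binom{u-1}2.
\]
If $x_q,y_q\ge1$, the inequality follows from the convexity of $\binom x2$.
Otherwise its left side is $k+(u-1)+\binom{u-1}2$, and $u-1\le k$. Subtracting
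gives $\delta_q\ge(u-2)/2\ge1/2$. Finally $k|F|<2k^2=M/2$, so
\[
2\,\E\,w(T)-w(A)-w(B)=\sum_{j=1}^kM^{k-j}\delta_j
\ge\frac{M^{k-q}}2-M^{k-q-1}k|F|>0.
\]
This contradicts \eqref{eq:half}.
\end{proof}

\begin{theorem}[The square root is the right order]\label{thm:triangle}
For $n\ge2$, let $k$ be the least integer with $k(k+1)/2\ge n$, so that
$k\le\lceil\sqrt{2n}\,\rceil$. There is an $n$-player knapsack game,
constructible in binary encoding in time polynomial in $n$, whose stable
coalitions are exactly the nonempty coalitions with at most $k$ members. Every
SCS of this game has at least $\sqrt{n/2}$ coalitions.
\end{theorem}

\begin{proof}
The triangular game is a team game whose data have polynomial encoding length,
so Propositions~\ref{prop:knapsack} and~\ref{prop:triangle} give the first
claim. If an SCS has $\beta$ coalitions, then $\beta k\ge n>k(k-1)/2$. Hence
$2\beta>k-1$, that is $2\beta\ge k$, and $2\beta^2\ge\beta k\ge n$.
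\end{proof}

The theorem concerns the feasible structures themselves. No change of
formulation, cuts or warm start can produce a coarser SCS on these instances.

\begin{remark}[Hypergraph matchings]
Let $V(c)$ be the maximum weight of a matching in the subhypergraph induced by
$c$. By duality, $\bar V(c)$ is then the maximum weight of a fractional matching.
Theorem~\ref{thm:guarantee} says that every edge-weighted hypergraph on $n$
vertices has an induced subhypergraph on at least $\sqrt n$ vertices with no
integrality gap. Proposition~\ref{prop:triangle} gives weights on the complete
$k$-uniform hypergraph with $k(k+1)/2$ vertices for which every set of more than
$k$ vertices has a gap.
\end{remark}

\begin{remark}[Distance from merge-proofness]
A three-player example of \citet{yang2023} shows that every SCS of a game may
admit a profitable merger. The failure can be much more extensive. Add
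$\eta\binom{|c|}2$ to each value $V(c)$ of the triangular game. This lowers
$\sigma(c)$ by at most $\eta\binom n2$, so for small $\eta>0$ all unstable
coalitions remain unstable. Every SCS of the new game has at least $\sqrt{n/2}$
coalitions, and \emph{any} two of them strictly gain from merging.
\end{remark}

\section{Trading Subsidies for Coalitions}\label{s:subsidy}

We now limit the number of coalitions and pay for the resulting instability. The
proof of Proposition~\ref{prop:triangle} is of no help for a lower bound here,
because the violations it finds can be exponentially small relative to $W$.
Section~\ref{ss:rectangle} gives a construction with large violations.

\subsection{The greedy chain}\label{ss:chain}

Let $V$ be normalized and superadditive. Starting from $N_1=N$, choose a nonempty
$C_j\subseteq N_j$ that maximizes the \emph{density} $d_j=V(C_j)/|C_j|$, and put
$N_{j+1}=N_j\setminus C_j$. The process ends with a partition $C_1,\dots,C_p$,
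which we call the \emph{greedy chain}. Its densities satisfy
$\rho=d_1\ge\dots\ge d_p\ge0$.

\begin{proposition}[Merging along the chain]\label{prop:chain}
Every nonempty $c\subseteq N_j$ satisfies $\bar V(c)\le d_j|c|$. If $c$ is a
nonempty union of chain members whose densities lie in an interval $[d',d]$,
then $V(c)\ge d'|c|$ and $\sigma(c)\le(d-d')|c|$.
\end{proposition}

\begin{proof}
By the choice of $C_j$, paying $d_j$ to each player is feasible in
\eqref{eq:subsidy} for every nonempty $c\subseteq N_j$. For a union of chain
members, apply this with the smallest index that occurs to get
$\bar V(c)\le d|c|$. Superadditivity gives $V(c)\ge d'|c|$.
\end{proof}

\subsection{A game in which every large coalition needs a large subsidy}
\label{ss:rectangle}

Let $m\le n$ and $t$ be positive integers with $n\le m^2t$, and put $\ell=mt$.
Arrange the players in $m$ rows of at most $\ell$ players each. In the
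\emph{rectangular game} every nonempty set is a team, and
\begin{equation}
w(T)=\sum_{j=1}^mf(|T\cap D_j|)-\bigl(|T|-6\ell\bigr)^2,
\qquad f(x)=8\ell\min\{x,t\}+2x^2.
\label{eq:rectangle}
\end{equation}
All rows now count equally, and a quadratic penalty replaces the fixed team
size. The penalty has half the curvature of the row rewards. We can therefore run
independent lotteries in all rows and add up their gains.

\begin{proposition}[Subsidies in the rectangular game]\label{prop:rectangle}
The rectangular game is normalized and has $\rho\le4\ell$. Every nonempty
coalition $c$ satisfies
\begin{equation}
\sigma(c)\ge\frac t2\bigl(|c|-18\ell\bigr).
\label{eq:large}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Sizes of useful teams.}
Let $T$ be a team and put $z=|T|/\ell$. Since $mt=\ell$ and rows have at most
$\ell$ players,
\[
w(T)\le8\ell^2+2\ell|T|-(|T|-6\ell)^2=\ell^2(-z^2+14z-28).
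\]
The right side is negative for $z\le2$ and for $z\ge12$. Hence
\begin{equation}
w(T)>0\quad\Longrightarrow\quad2\ell<|T|<12\ell,
\label{eq:sizes}
\end{equation}
and in particular singletons have value zero. Moreover
$-z^2+14z-28=4z-(z-5)^2-3\le4z$. So $w(T)\le4\ell|T|$ for all teams, which gives
$\rho\le4\ell$.

Inequality \eqref{eq:large} is trivial unless $|c|>18\ell$, which we now assume.
Fix an optimal packing of $c$ in which all teams have positive worth. Any set of
$6\ell$ players has positive worth, so the packing covers more than
$|c|-6\ell>12\ell$ players. By \eqref{eq:sizes} it contains at least two teams.

\smallskip\noindent\emph{A team never exhausts a row that it uses heavily.}
Let $A$ and $B$ be distinct teams of the packing, with $x_j=|A\cap D_j|$ and
$y_j=|B\cap D_j|$. We claim that $x_j>t$ implies $y_j\ge t$.

Suppose instead that $x_j>t>y_j$. As $|B|>2\ell>mt$, some row $j'\ne j$ has
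$y_{j'}>t$. Exchange a player of $A\cap D_j$ with a player of $B\cap D_{j'}$. Team
sizes do not change. In row $j$, team $B$ gains more than $8\ell$ and team $A$
loses $4x_j-2<4\ell$. In row $j'$, team $A$ gains and team $B$ loses
$4y_{j'}-2<4\ell$. The total worth rises, contradicting optimality. This proves
the claim. Consequently every team $A$ of the packing satisfies
\begin{equation}
x_j>t\quad\Longrightarrow\quad|c\cap D_j|\ge x_j+t.
\label{eq:room}
\end{equation}

\smallskip\noindent\emph{Every team must be overpaid.}
Let $v$ attain $\bar V(c)$. Permutations of $c$ that preserve the rows also
preserve $V$. Averaging over them, we may assume that $v$ is constant on each set
$c\cap D_j$.

Fix a team $A$ of the packing and define independent random variables
$X_1,\dots,X_m$. If $x_j\le t$, let $X_j=x_j$. If $x_j>t$, let
\[
X_j=\begin{cases}
t&\text{with probability }t/x_j,\\
x_j+t&\text{with probability }1-t/x_j.
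\end{cases}
\]
In both cases
\[
\E X_j=x_j,\qquad \operatorname{Var}X_j=t\max\{x_j-t,0\},\qquad
\min\{X_j,t\}=\min\{x_j,t\}.
\]
By \eqref{eq:room}, for each outcome there is a team $T\subseteq c$ with
$|T\cap D_j|=X_j$ for all $j$. Since $v$ is constant on rows, $\E\,v(T)=v(A)$.

Let $S=\sum_j\operatorname{Var}X_j$. Passing from $A$ to $T$ raises the expected
row rewards in \eqref{eq:rectangle} by $2S$. By independence, it raises the
expected size penalty by $S$. Also $S\ge t(|A|-mt)\ge t|A|/2$ by
\eqref{eq:sizes}. Therefore
\[
v(A)=\E\,v(T)\ge\E\,w(T)=w(A)+S\ge w(A)+\frac t2|A|.
\]
Sum this over the teams of the packing. Uncovered players have $v_i\ge0$, so
$\bar V(c)\ge V(c)+\frac t2(|c|-6\ell)$, which implies \eqref{eq:large}.
\end{proof}

\begin{theorem}[Subsidy with at most $r$ coalitions]\label{thm:subsidy}
Let $r$ be a positive integer.
\begin{itemize}
\item[(i)] Every superadditive game has a partition into at most $r$ coalitions,
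each with $\sigma(c)\le\rho|c|/r$. Its total subsidy is at most $\rho n/r$.
\item[(ii)] For every $n$ with $r\le\sqrt n/72$ there is an $n$-player knapsack
game, of polynomial size in binary encoding and with $\rho>0$, in which every
partition into at most $r$ coalitions has total subsidy at least
$\rho n/(1152\,r)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Normalize the game and partition $[0,\rho]$ into at most $r$ intervals of
length at most $\rho/r$. Merge the members of the greedy chain whose densities
lie in the same interval, and apply Proposition~\ref{prop:chain}.

(ii) Take the rectangular game with $m=72r$ and $t=\lceil n/m^2\rceil$. Since
$m^2\le n$, we have $t\le2n/m^2$. Thus $\ell\le2n/m$ and $18\ell r\le n/2$. In
particular $n\ge6\ell$, so $\rho>0$. Summing \eqref{eq:large} over at most $r$
coalitions bounds the total subsidy from below by
\[
\frac t2(n-18\ell r)\ge\frac{tn}4\ge\frac{\rho n}{1152\,r},
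\]
where the last step uses $\rho\le4\ell=288\,rt$.
Proposition~\ref{prop:knapsack} turns this game into a knapsack game with the
same $\sigma$ and $\rho$.
\end{proof}

\subsection{Proportional subsidies}\label{ss:proportional}

Theorem~\ref{thm:subsidy} measures every subsidy against the most productive
coalition of the game, so an unproductive coalition may receive far more than it
creates. A stricter rule ties each subsidy to the coalition's own synergy. For
$\varepsilon\in(0,1]$, call $c$ \emph{$\varepsilon$-stable} if
$\sigma(c)\le\varepsilon\Delta(c)$. When singleton values are nonnegative, such a
coalition can divide $V(c)$ so that every subset $s$ receives at least
$V(s)/(1+\varepsilon)$.

Grouping the chain by density is no longer enough, since the densities may span
arbitrarily many scales. The proof below places the whole low-density tail in one
coalition, together with a suitably chosen set of more productive players.

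\begin{theorem}[Number of $\varepsilon$-stable coalitions]\label{thm:proportional}
Let $n\ge2$, $\varepsilon\in(0,1]$ and
$L=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$.
\begin{itemize}
\item[(i)] Every superadditive game with $n$ players has a partition into at most
$\min\{3L+3,\,2\sqrt n\}$ coalitions that are $\varepsilon$-stable. This number
is $O(\min\{\varepsilon^{-1}\log n,\sqrt n\})$.
\item[(ii)] In some $n$-player knapsack game of polynomial size in binary
encoding, every partition into $\varepsilon$-stable coalitions has more than
$\min\{1/(1200\,\varepsilon),\sqrt n/72\}$ coalitions.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bound $2\sqrt n$ comes from Theorem~\ref{thm:guarantee}, and it gives the
asymptotic statement when $\varepsilon\le n^{-1/2}$. For larger $\varepsilon$ we
have $L=O(\varepsilon^{-1}\log n)$. It remains to prove the bound $3L+3$.

Normalize the game and take the greedy chain. Let $q$ be the first index with
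\begin{equation}
|C_q|\le\varepsilon\bigl(|C_1|+\dots+|C_{q-1}|\bigr),
\label{eq:small}
\end{equation}
and put $q=p+1$ if there is none. Then $q\ge2$. Each of $C_2,\dots,C_{q-1}$
multiplies the number of players used so far by more than $1+\varepsilon$. Hence
$(1+\varepsilon)^{q-2}\le n$ and $q-1\le L+1$. If $q=p+1$, the chain itself is
the required partition, because its members are stable by
Proposition~\ref{prop:chain}. Otherwise put $\pi=\varepsilon d_q/n$ and form
coalitions in three steps.

\smallskip\noindent\emph{The middle of the chain.}
Consider the sets $C_j$ with $j>q$ and $d_j>\pi$. As
$(1+\varepsilon)^{-L}\le\varepsilon/n$, each of their densities lies in one of
the intervals
\[
\bigl(\,(1+\varepsilon)^{-a}d_q,\ (1+\varepsilon)^{1-a}d_q\,\bigr],
\qquad a=1,\dots,L.
\]
Merge the sets that belong to the same interval. By
Proposition~\ref{prop:chain}, this yields at most $L$ coalitions, all
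$\varepsilon$-stable.

\smallskip\noindent\emph{The tail.}
Let $H$ be the union of the $C_j$ with $j>q$ and $d_j\le\pi$. Either $H$ is empty
or $H=N_j$ for the first such $j$. In both cases $V(s)\le\pi|s|$ for all
$s\subseteq H$. Choose a nonempty $K\subseteq C_q$ that maximizes
\[
\theta=\frac{V(K\cup H)}{|K|}.
\]
Monotonicity gives $\theta\ge V(C_q\cup H)/|C_q|\ge d_q$.

Pay $\theta$ to each player of $K$ and $\pi$ to each player of $H$. Subsets of
$H$ then receive at least their value. If $s\subseteq K\cup H$ meets $K$,
monotonicity and the choice of $K$ give
\[
V(s)\le V\bigl((s\cap K)\cup H\bigr)\le\theta\,|s\cap K|,
\]
so $s$ also receives at least its value. The total payment is
$V(K\cup H)+\pi|H|$. Thus
\[
\sigma(K\cup H)\le\pi|H|\le\varepsilon d_q\le\varepsilon\theta
\le\varepsilon V(K\cup H),
\]
and $K\cup H$ is $\varepsilon$-stable.

\smallskip\noindent\emph{The head.}
The players still unassigned are those of $C_1,\dots,C_{q-1}$ and
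$C_q\setminus K$. Distribute as many players of $C_q\setminus K$ as possible
among the sets $C_j$ with $j<q$, adding at most
$\lfloor\varepsilon|C_j|\rfloor$ to $C_j$. The enlarged set $c\supseteq C_j$ is
contained in $N_j$, so
\[
\bar V(c)\le d_j|c|\le(1+\varepsilon)V(C_j)\le(1+\varepsilon)V(c),
\]
and $c$ is $\varepsilon$-stable. By \eqref{eq:small}, at most $q-1$ players are
left over, and we make them singletons. The total number of coalitions is at most
$L+1+2(q-1)\le3L+3$.

\smallskip
(ii) Let $r$ be the integer part of $\min\{1/(1200\,\varepsilon),\sqrt n/72\}$.
There is nothing to prove if $r=0$. Otherwise take the game of
Theorem~\ref{thm:subsidy}(ii). A partition into $\varepsilon$-stable coalitions
has total subsidy at most $\varepsilon\rho n\le\rho n/(1200\,r)$. This is less
than $\rho n/(1152\,r)$, so the partition has at least $r+1$ coalitions.
\end{proof}

\paragraph{Limitations.}
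Our lower bounds are worst-case statements. The knapsack weights have
polynomially many digits but exponential magnitude, so the constructions say
nothing about instances with small weights, such as the random benchmarks of
\citet{lee2026}. The constants in Theorems~\ref{thm:subsidy}(ii)
and~\ref{thm:proportional}(ii) have not been optimized. Our guarantees assert
existence only, and we do not claim that the partitions can be computed in
polynomial time.

\section{Conclusion}\label{s:conclusion}

In a superadditive game, Core stability can confine cooperation to groups of
order $\sqrt n$, and it never rules out all groups of that order. The worst case
already occurs with a single knapsack constraint. Subsidies substitute for
splitting at the worst-case rate $\Theta(\rho n/r)$ for $r\le\sqrt n/72$, and a
fixed proportional subsidy brings the number of coalitions down to $O(\log n)$.

Two gaps remain. The guaranteed size of a stable coalition lies between
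$\sqrt n$ and $\lceil\sqrt{2n}\,\rceil$, and we do not know the asymptotic
constant, either for this size or for the number of coalitions. For $n=7$ the
size bound of Theorem~\ref{thm:guarantee} is exact and the triangular game is not
extremal (Example~\ref{ex:fano}). We also do not know whether the factor $\log n$
in Theorem~\ref{thm:proportional}(i) is needed.

\begin{thebibliography}{99}

\bibitem[Ahmadian et~al.(2018)]{ahmadian2018}
Sara Ahmadian, Hamideh Hosseinzadeh, and Laura Sanit\`a.
Stabilizing network bargaining games by blocking players.
\emph{Math. Programming}, 172:249--275, 2018.

\bibitem[Aumann and Dr\`eze(1974)]{aumann1974}
Robert~J. Aumann and Jacques~H. Dr\`eze.
Cooperative games with coalition structures.
\emph{Internat. J. Game Theory}, 3(4):217--237, 1974.

\bibitem[Bachrach et~al.(2009)]{bachrach2009}
Yoram Bachrach, Edith Elkind, Reshef Meir, Dmitrii Pasechnik, Michael Zuckerman,
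J\"org Rothe, and Jeffrey~S. Rosenschein.
The cost of stability in coalitional games.
In \emph{Proc. 2nd Internat. Sympos. Algorithmic Game Theory}, 2009.
\url{https://arxiv.org/abs/0907.4385}.

\bibitem[Bradley(1971)]{bradley1971}
Gordon~H. Bradley.
Transformation of integer programs to knapsack problems.
\emph{Discrete Math.}, 1(1):29--45, 1971.

\bibitem[Caprara and Letchford(2010)]{caprara2010}
Alberto Caprara and Adam~N. Letchford.
New techniques for cost sharing in combinatorial optimization games.
\emph{Math. Programming}, 124(1--2):93--118, 2010.

\bibitem[Deng et~al.(1999)]{deng1999}
Xiaotie Deng, Toshihide Ibaraki, and Hiroshi Nagamochi.
Algorithmic aspects of the core of combinatorial optimization games.
\emph{Math. Oper. Res.}, 24(3):751--766, 1999.

\bibitem[Erd\H{o}s and Lov\'asz(1975)]{erdos1975}
Paul Erd\H{o}s and L\'aszl\'o Lov\'asz.
Problems and results on 3-chromatic hypergraphs and some related questions.
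In \emph{Infinite and Finite Sets}, pages 609--627. North-Holland, 1975.

\bibitem[Farrell and Scotchmer(1988)]{farrell1988}
Joseph Farrell and Suzanne Scotchmer.
Partnerships.
\emph{Quart. J. Econom.}, 103(2):279--297, 1988.

\bibitem[F\"uredi(1981)]{furedi1981}
Zolt\'an F\"uredi.
Maximum degree and fractional matchings in uniform hypergraphs.
\emph{Combinatorica}, 1(2):155--162, 1981.

\bibitem[Ito et~al.(2017)]{ito2017}
Takehiro Ito, Naonori Kakimura, Naoyuki Kamiyama, Yusuke Kobayashi, and Yoshio
Okamoto.
Efficient stabilization of cooperative matching games.
\emph{Theoret. Comput. Sci.}, 677:69--82, 2017.

\bibitem[Koh and Sanit\`a(2020)]{koh2020}
Zhuan~Khye Koh and Laura Sanit\`a.
Stabilizing weighted graphs.
\emph{Math. Oper. Res.}, 45(4):1318--1341, 2020.
\url{https://arxiv.org/abs/1709.01982}.

\bibitem[Lee et~al.(2026)]{lee2026}
Hyunwoo Lee, Robert Hildebrand, and \.I.~Esra B\"uy\"uktahtak{\i}n.
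Cooperative integer programming games: Core stability and optimal coalition
structures.
\emph{Preprint}, 2026. \url{https://arxiv.org/abs/2609.11116}.

\bibitem[Owen(1975)]{owen1975}
Guillermo Owen.
On the core of linear production games.
\emph{Math. Programming}, 9(1):358--370, 1975.

\bibitem[Peleg and Wool(1997)]{peleg1997}
David Peleg and Avishai Wool.
Crumbling walls: A class of practical and efficient quorum systems.
\emph{Distributed Comput.}, 10(2):87--97, 1997.

\bibitem[Shapley and Shubik(1966)]{shapley1966}
Lloyd~S. Shapley and Martin Shubik.
Quasi-cores in a monetary economy with nonconvex preferences.
\emph{Econometrica}, 34(4):805--827, 1966.

\bibitem[Wooders(1983)]{wooders1983}
Myrna~H. Wooders.
The epsilon core of a large replica game.
\emph{J. Math. Econom.}, 11(3):277--300, 1983.

\bibitem[Yang(2023)]{yang2023}
Jian Yang.
Partition-based stability of coalitional games.
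\emph{Preprint}, 2023. \url{https://arxiv.org/abs/2304.10651}.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\setcounter{example}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theHsection}{EC.\arabic{section}}
\renewcommand{\theexample}{EC.\arabic{example}}
\begin{center}{\large\bfseries E-Companion}\end{center}

\section{Omitted Proof and Examples}\label{app:proofs}

\begin{example}[An OSCS can need $n/3$ coalitions]\label{ex:oscs}
Split $n=3q$ players into triples $T_1,\dots,T_q$. Give $T_j$ the worth
$10\cdot2^{-j}$. Give the worth $9\cdot2^{-j}$ to every set consisting of two
members of $T_j$ and one member of a later triple. Let $V(c)$ be the largest
total worth of disjoint sets of these kinds inside $c$. This game is
superadditive.

For each $j$, a packing contains at most one set with two or more members of
$T_j$. The triples are therefore the unique optimal packing of $N$. Each triple
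is stable, so an OSCS has value $V(N)$. It follows that each of its coalitions is
a union of triples, and that its payoffs give every triple exactly its worth.

Suppose that one coalition contains $T_j$ and $T_{j'}$ with $j<j'$. Join the
three pairs in $T_j$ to distinct members of $T_{j'}$, and add the three Core
inequalities. This gives
$20\cdot2^{-j}+10\cdot2^{-j'}\ge27\cdot2^{-j}$, although the left side is at most
$25\cdot2^{-j}$. Hence every OSCS consists of the $n/3$ triples.
\end{example}

\begin{example}[Seven players]\label{ex:fano}
Let the players be the points of the Fano plane. Give each line the worth $5$ and
every other triple the worth $4$, and let $V(c)$ be the largest total worth of
disjoint triples in $c$. Any two lines meet, so $V(c)\le9$ for all $c$, and
$V(c)\le5$ when $|c|\le5$.

Averaging over all triples in $c$ gives $\bar V(c)\ge4|c|/3$ for $|c|\ge3$. This
exceeds $V(c)$ when $|c|\in\{4,5,7\}$. A set of six points contains four lines
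that cover each of its points twice, so it has $\bar V(c)\ge10>V(c)$. No
coalition of more than three players is stable, and the inequality
$k^2-k+1\ge n$ of Theorem~\ref{thm:guarantee} holds with equality.
\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:knapsack}]
\emph{Teams as paths.}
We build a directed multigraph with a source $o$, a sink $o'$, and a \emph{state}
$(z,j,x)$ for all $1\le x\le z\le n$ and $1\le j\le m$. The state records that
$z$ players have been listed, that the last one is in row $j$, and that $x$ of
them are in that row. For each player $i\in D_j$, create the following arcs with
label $i$, whenever both endpoints exist:
\begin{itemize}
\item from $o$ to $(1,j,1)$, with reward $g_j(1)$;
\item from $(z,j',x)$ to $(z+1,j,1)$ for $j'<j$, with reward $g_j(1)$;
\item from $(z,j,x)$ to $(z+1,j,x+1)$, with reward $g_j(x+1)-g_j(x)$.
\end{itemize}
For each of these arcs that enters a state $(z,\cdot,\cdot)$ with $h(z)$ finite,
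add a copy with the same tail and label that ends at $o'$ and has its reward
increased by $h(z)$.

The graph has $O(n^4)$ arcs. It is acyclic, because $z$ increases along arcs
between states. An $o$--$o'$ path with distinct labels lists a team $T$ row by
row, and its rewards sum to $w(T)$. Every team arises in this way.

\smallskip\noindent\emph{Items.}
Player $i$ owns one item for each arc with label $i$, and one \emph{idle} item.
Let $r_e$ be the reward of item $e$, with $r_e=0$ for idle items. Let $Q$ be one
more than the total number of items, and let $\Lambda=1+\sum_e|r_e|$.

Assign the powers $Q^0,Q^1,Q^2,\dots$ in turn, first to the states and then to
the players. Write $\phi(u)$ for the power assigned to state $u$, and put
$\phi(o)=\phi(o')=0$. The budget $b^i$ is the power assigned to player $i$. The
idle item of $i$ has weight $b^i$, and an arc $e$ from $u$ to $u'$ with label $i$
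has weight
\[
a_e=b^i+\phi(u')-\phi(u).
\]
Every item has profit $p_e=\Lambda a_e+r_e$. All weights and profits are positive
integers of polynomial encoding length.

\smallskip\noindent\emph{Optimal plans are packings.}
Fix a coalition $c$ and write $b(c)=\sum_{i\in c}b^i$. Choosing all its idle
items earns $\Lambda b(c)$. A plan of weight at most $b(c)-1$ earns at most
$\Lambda(b(c)-1)+\sum_e|r_e|<\Lambda b(c)$. So every optimal plan $J$ has weight
exactly $b(c)$.

Let $n_i$ be the number of items of player $i$ in $J$. Let $\operatorname{ex}(u)$
be the number of arcs of $J$ that enter state $u$ minus the number that leave it.
The weight equation reads
\[
\sum_{i\in c}(n_i-1)\,b^i+\sum_{u}\operatorname{ex}(u)\,\phi(u)=0.
\]
This is a combination of distinct powers of $Q$ whose integer coefficients are
smaller than $Q$ in absolute value. All coefficients vanish, since otherwise the
nonzero coefficient of the lowest power would be divisible by $Q$.

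Thus each member of $c$ contributes exactly one item, and the arcs of $J$ satisfy
flow conservation at every state. As the graph is acyclic, these arcs decompose
into $o$--$o'$ paths. Their labels are distinct members of $c$, so the paths form
a packing of $c$. The profit of $J$ is $\Lambda b(c)$ plus the worth of this
packing.

Conversely, given a packing of $c$, choose a path for each team and the idle item
of each uncovered member of $c$. The terms $\phi$ cancel along each path, so this
plan has weight $b(c)$. Its profit is $\Lambda b(c)$ plus the worth of the
packing. Hence $V'(c)=V(c)+\Lambda b(c)$, and we may take $\gamma_i=\Lambda b^i$.
\end{proof}

\end{document}
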